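# Acting on Factored POMDP Value Functions without Monitoring Beliefs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a compact value function is enough to control a partially observable Markov decision process (POMDP) whose dynamics are available only through a simulator. Suppose that the α-vectors are linear combinations of $k$ basis functions and that the value function is within $\eta$ of optimal at every belief state. Suppose also that linear objectives can be maximized over the vectors and over the values of the basis functions. We construct a controller whose expected loss is at most $\varepsilon$ plus a polynomial multiple of $\sqrt\eta$. Its sampling and running time are polynomial in $k$, the numbers of actions and observations, the horizon, the scale of the values, and $1/\varepsilon$. It maintains no belief state and needs no assumption on the dynamics. We also prove two lower bounds. The exponent of $\eta$ cannot be improved by agents that make polynomially many simulator calls. Without maximization over the basis functions, exponentially many calls can be needed even when $\eta$ is exponentially small.

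## 1 Introduction

The standard way to control a POMDP has two parts. A value function is computed offline, and a belief state is updated online so that the value function can be consulted. If the belief state is exact, errors in the value function do little harm: one-step lookahead on a function with error $\eta$ loses $O(H\eta)$ over $H$ stages [20]. But a belief state has one entry for each system state, so large problems require approximation.

Guarantees for approximate monitoring generally restrict the dynamics. Those for projection methods rely on mixing [2, 14]. Those for particle methods rely on mixing and likelihood-ratio constants [22], on a bound on the density ratio between posterior and prior trajectories [13], or on coverage and divergence conditions [5]. These quantities can be exponentially large in the horizon, even when the decisions to be made are simple.

Poupart, Ortiz and Boutilier [19], building on [16], proposed that the value function should determine the monitoring effort. Their motivation was that factored methods can solve processes that cannot be monitored exactly. They showed that one stage of sampling needs a number of particles only logarithmic in the number of α-vectors. Their *a priori* multi-stage bound requires the best vector to be separated from the others at every stage, and they left approximate value functions open. Behind these issues lies a more basic question: *does a compact value function suffice for acting efficiently, whatever the dynamics?*

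We answer this question for value functions that depend on the belief only through the expectations of $k$ basis functions and are within $\eta$ of optimal at every belief. The agent has a simulator and can maximize linear objectives over the α-vectors. The answer turns on whether it also has a *basis oracle*, which maximizes a linear combination of the basis functions over states.

- With a basis oracle, a controller has expected loss at most $10H\sqrt{dB\eta}+\varepsilon$ (Theorem 5). Here $B$ bounds the rewards and coefficient norms, and $d$ is of the order of $k$ times the numbers of actions and observations. The cost is polynomial in $d$, $H$, $B$ and $1/\varepsilon$, with no dependence on the number of states. If the vectors come from exact dynamic programming, the basis oracle is unnecessary and the loss is at most $\varepsilon$ (Corollary 6).
- The square root is unavoidable. On problems with parameters polynomial in $n$, an agent with both oracles and $2^{n-2}$ simulator calls can be forced to lose $\frac34\sqrt\eta$ (Theorem 9).
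- Without a basis oracle, such an agent can be forced to lose $\frac14$, even when $\eta=2^{-n}$ (Theorem 11).

To our knowledge, the first result is the first polynomial guarantee for implementing an approximate value function that restricts only the value function and allows exponentially many states and vectors. It does not work by estimating the expectations of the basis functions. We will see that this can be exponentially hard in problems that the theorem covers.

Section 2 fixes the model. Section 3 describes and analyzes the controller, Section 4 proves the lower bounds, and Section 5 discusses what remains open.

## 2 POMDPs and Factored Value Functions

### 2.1 Value Functions and Backups

A POMDP with horizon $H$ has finite state sets $S_0,\dots,S_H$, a finite action set $A$, and a finite observation set $Z$. Action $a$ in state $s\in S_t$ earns reward $R(s,a)$ and produces a random successor $s'\in S_{t+1}$ and observation $z$. The agent sees only the observations. We take $S_0=\{s_0\}$, since the first transition can generate any prior.

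Let $V_t^*(b)$ be the optimal expected reward from stage $t$ at belief $b$. The *loss* of an agent is $V_0^*(s_0)$ minus its expected total reward. The expectation includes any sampling done offline.

Value functions are represented by α-vectors [21], which we take to be combinations of basis functions, as in [7]. Let $\phi_t:S_t\to\mathbb R^k$ satisfy $\|\phi_t(s)\|_2\le1$, and identify $w\in\mathbb R^k$ with the function $w(s)=w\cdot\phi_t(s)$. We are given finite sets $\aleph_t\subset\mathbb R^k$, with $\aleph_H=\{0\}$, which define

$$V_t(b)=\max_{w\in\aleph_t}E_b[w].$$

A known constant $B\ge1$ bounds every $\|w\|_2$ and every $|R(s,a)|$. We call $V$ *$\eta$-accurate* if $|V_t(b)-V_t^*(b)|\le\eta$ for all $t$ and all distributions $b$ on $S_t$.

This is a condition on values only. An individual vector need not be close to the value of any plan. Nor need the span of the basis be closed under the dynamics, as it is in lossless value-directed compression [17].

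A *backup* $x=\langle a;(w_z)_{z\in Z}\rangle$ at stage $t$ consists of an action and a vector $w_z\in\aleph_{t+1}$ for each observation. Its value is

$$g_x(s)=R(s,a)+\sum_z w_z\cdot\psi_{a,z}(s),\qquad \psi_{a,z}(s)=E\big[\mathbf 1\{z\text{ is observed}\}\,\phi_{t+1}(s')\mid s,a\big].$$

A *mixed backup* is a distribution over backups, and its value is the corresponding average. The following observation is the duality behind bounded policy iteration [18].

**Fact 1** *Let $V$ be $\eta$-accurate. For each $u\in\operatorname{conv}\aleph_t$ there is a mixed backup $x$ with $g_x\ge u-2\eta$ on $S_t$. For each mixed backup $x$ there is $u'\in\operatorname{conv}\aleph_t$ with $u'\ge g_x-2\eta$ on $S_t$.*

*Proof.* The quantity $\max_xE_b[g_x]$ is the one-step lookahead value computed from $V_{t+1}$. It is within $\eta$ of $V_t^*(b)$, and hence within $2\eta$ of $V_t(b)$. Thus $\min_b\max_xE_b[g_x-u]\ge-2\eta$ for each $u$, and $\min_b\max_{w\in\aleph_t}E_b[w-g_x]\ge-2\eta$ for each $x$. Apply the minimax theorem to each inequality. ∎

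### 2.2 Access to the Model

We distinguish three operations.

- The *simulator* takes an action together with $s_0$ or a state that it returned earlier. It returns the reward and a sample of $s'$ and $z$, along with the basis values of $s'$.
- The *vector oracle* takes $\mu\in\mathbb R^k$ and returns a $w\in\aleph_t$ maximizing $w\cdot\mu$. For $\mu=E_b[\phi_t]$, this is the usual maximizing α-vector.
- The *basis oracle* takes $v\in\mathbb R^k$ and returns $\phi_t(s)$ for a state $s\in S_t$ maximizing $v(s)$.

The vector oracle is immediate when $\aleph_t$ is a list. It is also available for many exponentially large sets, such as sums of independent local choices.

For the basis oracle, suppose that states are all the assignments to a set of variables, and that each basis function depends on a small cluster of them. If the clusters have bounded induced width, variable elimination supplies the oracle. The width of the *dynamics* plays no role.

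We count each call as one step. All numbers are rational, and polynomial running times may also depend polynomially on their bit length.

## 3 Monitoring a Promise

In this section we replace the belief state by a single vector, which we call the *promise*. We first describe the controller. We then show how a promise can be adjusted so that samples suffice to keep it, and we bound the error over one stage and over many.

### 3.1 A Basic Method

The initial promise $w_0$ is the maximizing vector at $s_0$. At stage $t$ the agent holds $w_t\in\aleph_t$ and chooses a mixed backup $x_t$. It draws $\langle a;(w_z)\rangle$ from $x_t$, executes $a$, and on observing $z$ adopts $w_z$ as its next promise.

Given $s_t$ and $x_t$, the expectation of $R(s_t,a_t)+w_{t+1}(s_{t+1})$ is $g_{x_t}(s_t)$. Since $w_H=0$, summing over stages gives

$$V_0(s_0)-E\Big[\sum_{t<H}R(s_t,a_t)\Big]=\sum_{t<H}E\big[w_t(s_t)-g_{x_t}(s_t)\big].\tag{1}$$

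Using promised values as a state variable is an old idea in repeated games [1], and a version of it underlies continual re-solving in poker [15]. For small POMDPs it amounts to reading a finite-state controller off the α-vectors [8, 9, 18].

With the backup from Fact 1, each term in (1) would be at most $2\eta$. However, that backup is defined by one inequality for every state. Sampling these constraints, as in [3], does not suffice, because the promise is correlated with the true state. The states compatible with the current promise may be so rare that no sample includes one.

Approximate *equalities* between functions in a low-dimensional space do extend from a sample, regardless of this correlation. Our controller therefore first replaces $w_t$ by a vector $u$ that is nowhere much lower, and then matches $u$ on a sample. Set

$$d=k+|A|(1+k|Z|),\qquad N=\lceil 6dBH/\varepsilon\rceil,\qquad m=|A||Z|N^2.$$

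The *pool* for stage $t$ consists of states $s^1,\dots,s^N\in S_t$, each with $m$ simulated successors under every action. Let $\rho$ be the empirical distribution of the pool. Define $\hat g_x(s^j)$ by replacing each $\psi_{a,z}(s^j)$ with its sample mean. Given promise $w$, the controller proceeds as follows:

(a) Find $u\in\operatorname{conv}\aleph_t$ and a mixed backup $x$ that minimize

$$\Psi(u,x)=\max\Big\{\max_{s\in S_t}\big(w(s)-u(s)\big),\ \ d\,E_\rho|u-\hat g_x|\Big\}.$$

(b) Draw a backup from $x$ and execute its action.

(c) On observing $z$, adopt that backup's vector $w_z$ as the new promise.

The pools are built offline, in order. The pool for stage $t$ consists of the states reached at stage $t$ in $N$ fresh, independent simulated runs of the controller. Those runs use only the earlier pools. Pool states are never reweighted by the real observations.

Step (a) is a linear program that can be solved in polynomial time. Encode a backup as a vector with one block for each action. The block of its own action holds $(1,(w_z)_z)$, and the other blocks are zero. Then $\hat g_x$ is linear in the code, and mixed backups form the convex hull of the codes. A linear function can be maximized over this hull with $|A||Z|$ calls to the vector oracle. The constraint $\Psi\le\theta$ can be separated by one call to the basis oracle and an inspection of the $N$ residuals.

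For rational polyhedra of bounded bit complexity, linear optimization and separation are equivalent in oracle-polynomial time. A point of a polytope can also be written as a convex combination of vertices in oracle-polynomial time [6, Theorems 6.4.9 and 6.5.11]. These two results implement steps (a) and (b).

### 3.2 Lifting a Promise

A promise may lie far below every backup that dominates it, in which case it cannot be matched. The next lemma shows that a small sacrifice in the worst case lifts it to a vector that can be.

**Lemma 2** *Let $V$ be $\eta$-accurate, $w\in\aleph_t$ and $0<\lambda\le1$, and let $\rho$ be any distribution on $S_t$. There are $u\in\operatorname{conv}\aleph_t$ and a mixed backup $x$ such that*

$$\max_s\big(w(s)-u(s)\big)\le2B\lambda\qquad\text{and}\qquad E_\rho|u-g_x|\le10\eta/\lambda.$$

*Proof.* Let $u$ maximize

$$F(u)=\lambda E_\rho[u]+\min_s\big(u(s)-w(s)\big)$$

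over $\operatorname{conv}\aleph_t$. From $F(u)\ge F(w)$ we get $\min_s(u-w)(s)\ge\lambda E_\rho[w-u]\ge-2B\lambda$. This is the first claim.

By Fact 1, there are $x$ and $u'\in\operatorname{conv}\aleph_t$ with

$$g_x\ge u-2\eta\qquad\text{and}\qquad u'\ge g_x-2\eta\ge u-4\eta.$$

Replacing $u$ by $u'$ therefore lowers the second term of $F$ by at most $4\eta$. Since $F(u')\le F(u)$, it follows that $E_\rho[u'-u]\le4\eta/\lambda$. At every state,

$$|g_x-u|\le(g_x-u+2\eta)+2\eta\le u'-u+6\eta.$$

Hence $E_\rho|u-g_x|\le4\eta/\lambda+6\eta\le10\eta/\lambda$. ∎

The proof uses both halves of Fact 1. The first says that $u$ can be achieved. The second says that a backup achieving it cannot be much better, since otherwise $\operatorname{conv}\aleph_t$ would contain a better lift.

### 3.3 One-Stage Analysis

Every residual $u-g_x$ lies in the span $\mathcal L$ of the coordinates of $\phi_t$, the functions $R(\cdot,a)$, and the coordinates of the $\psi_{a,z}$. This space has dimension at most $d$. We use a standard bound on total sensitivity [10]. Related extrapolation arguments are used for fully observable problems [11].

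**Lemma 3** *For states $s^0,\dots,s^N$, let*

$$\sigma_i=\sup\Big\{|f(s^i)|:\ f\in\mathcal L,\ \sum_{j=0}^N|f(s^j)|\le1\Big\}.$$

*Then $\sum_i\sigma_i\le d$. If the states are i.i.d., then $E[\sigma_0]\le d/(N+1)$.*

*Proof.* Restrict $\mathcal L$ to these points and give it the $\ell_1$ norm. Choose a basis $f_1,\dots,f_{d'}$ of unit vectors whose determinant has maximum absolute value. By Cramer's rule, every vector of norm at most 1 has coefficients of absolute value at most 1 in this basis. So $\sigma_i\le\sum_l|f_l(s^i)|$, and summing over $i$ gives $\sum_i\sigma_i\le d'\le d$. The second claim follows by symmetry. ∎

Now fix a stage $t$ and condition on the earlier pools. The real state $s^0=s_t$ and the pool states $s^1,\dots,s^N$ are then i.i.d., because the same controller generated them all.

We first bound the error due to sampling successors. Let

$$\xi=\frac1N\sum_{j=1}^N\sup_x|\hat g_x(s^j)-g_x(s^j)|.$$

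For each pool state and action, $E\sum_z\|\hat\psi_{a,z}-\psi_{a,z}\|_2^2\le1/m$. By the Cauchy–Schwarz inequality, the $j$th supremum is at most $B\sqrt{|Z|}\,\big(\sum_{a,z}\|\hat\psi_{a,z}-\psi_{a,z}\|_2^2\big)^{1/2}$. Therefore

$$E[\xi\mid s^0,\dots,s^N]\le B\sqrt{|A||Z|/m}=B/N.\tag{2}$$

Suppose that $5d\eta\le B$, and put $\Gamma=2\sqrt{5dB\eta}$. Apply Lemma 2 with $\lambda=\sqrt{5d\eta/B}$, or with $\lambda\to0$ if $\eta=0$. It shows that the minimum in step (a) is at most $\Gamma+d\xi$, whatever the promise. The chosen pair thus satisfies

$$\max_s\big(w(s)-u(s)\big)\le\Gamma+d\xi,\qquad E_\rho|u-g_x|\le\Gamma/d+2\xi.$$

The residual $u-g_x$ belongs to $\mathcal L$ and is bounded by $3B$. By the definition of $\sigma_0$,

$$w(s^0)-g_x(s^0)\le\Gamma+d\xi+\sigma_0\big(3B+N\Gamma/d+2N\xi\big).\tag{3}$$

The right side of (3) does not involve the promise, so the correlation between promise and state does no harm. Since $\sigma_0$ depends only on the states, (2) and Lemma 3 bound its expectation by

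$$\Gamma+\frac{dB}N+\frac dN\Big(5B+\frac{N\Gamma}d\Big)=2\Gamma+\frac{6dB}N.$$

By the choice of $N$, we have proved:

**Proposition 4** *If $V$ is $\eta$-accurate and $5d\eta\le B$, then at every stage*

$$E\big[w_t(s_t)-g_{x_t}(s_t)\big]\le4\sqrt{5dB\eta}+\varepsilon/H.$$

### 3.4 Multi-Stage Analysis

By (1), the one-stage errors add. When $5d\eta\le B$, the loss is at most $\eta+4H\sqrt{5dB\eta}+\varepsilon$. Here $\eta\le\sqrt{dB\eta}$ and $4\sqrt5<9$. When $5d\eta>B$, the bound below exceeds $2BH$, which is the largest possible loss. This gives our main result.

**Theorem 5** *Let $V$ be an $\eta$-accurate value function for a POMDP, and suppose that a simulator, a vector oracle and a basis oracle are available. For every $\varepsilon>0$, the controller of Section 3.1 has loss at most*

$$10H\sqrt{dB\eta}+\varepsilon,\qquad\text{where } d=k+|A|(1+k|Z|).$$

*It makes at most $H^2N+H|A|^2|Z|N^3$ simulator calls, all offline, where $N=\lceil6dBH/\varepsilon\rceil$. Its offline and online running times are polynomial in $d$, $H$, $B$ and $1/\varepsilon$.*

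The controller does not need to know $\eta$. It evaluates no likelihoods, and it requires no separation between vectors.

The same proof covers an infinite horizon with a single set $\aleph$ and discount factor $\beta$. Multiply the continuation in $g_x$ by $\beta$, weight the terms of (1) by $\beta^t$, and stop once $2B\beta^t/(1-\beta)\le\varepsilon/2$. With $\varepsilon/2$ as the sampling tolerance, the loss is at most $10\sqrt{dB\eta}/(1-\beta)+\varepsilon$.

If each vector is already uniformly within $\eta$ of a backup, no lift is needed. We fix $u=w$ in step (a), which removes the use of the basis oracle. Then $E_\rho|w-g_x|\le\eta+2\xi$, and the argument for (3) bounds the one-stage error by $d\eta+5dB/N$.

**Corollary 6** *Suppose that for every $t<H$ and $w\in\aleph_t$, some mixed backup satisfies $\max_s|w(s)-g_x(s)|\le\eta$. With only a simulator and a vector oracle, and within the costs of Theorem 5, the controller earns at least $V_0(s_0)-dH\eta-\varepsilon$ in expectation. In particular, if the sets $\aleph_t$ come from exact dynamic programming, its loss is at most $\varepsilon$.*

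For an explicit list of exact α-vectors, which is the setting of [19], the rescaled vectors can themselves serve as the basis. Corollary 6 then applies with $k=\max_t|\aleph_t|$.

## 4 Limits of Value-Directed Sampling

We now show that Theorem 5 needs both its square root and its basis oracle. Exponential lower bounds for planning with linear value functions are known in fully observable problems [4, 23]. In our setting the agent is also *given* the value function.

It is convenient to use costs. We write $C^*=-V^*$ and $C=-V$, so that $C$ is a minimum of linear functions.

### 4.1 A Dictation Process

Both constructions are families of POMDPs indexed by a secret function $h:\{0,1\}^n\to\{0,1\}$, with $n\ge3$. The agent knows everything except $h$ and has unlimited computation. It may make $2^{n-2}$ simulator calls, before or during the real run.

There are three actions and two observations. Unless we say otherwise, the observation is 0 and spare actions duplicate action 0. *Stopping* leads to an absorbing state with zero cost, at which all basis functions vanish. In formulas, $b$ is restricted to the other states, and $|b|$ is its mass.

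A state holds a *word* $y\in\{0,1\}^n$ and a *tag* $c$. The first transition draws the word uniformly and sets an initial tag other than $\bot$. In a *check* of position $l$, the agent enters a bit $v$. If $v\ne y_l$, the check fails: the agent pays 2, the bit $y_l$ is overwritten by $v$, and the tag becomes $\bot$. Failures are not observed.

*Dictation* consists of rounds $j=1,\dots,n$. In round $j$, the bit $y_j$ is emitted as an observation, and then positions $1,\dots,j$ are checked in order.

Define

$$X_l(b)=\min_vb(y_l\ne v),\qquad X(b)=\sum_lX_l(b),\qquad I(b)=\min_{e\in\{0,1\}}b(c=1-e).$$

Let $y^*$ be the word formed by the minimizing bits. If every state in the support of $b$ has $c\in\{h(y),\bot\}$, then taking $e=h(y^*)$ gives

$$I(b)\le b(y\ne y^*)\le X(b).\tag{4}$$

Call a cost function *simple* if it is the minimum of at most three sums of the form

$$\sum_{l=1}^n\min_{f\in F_l}E_b[f(\zeta_l)].$$

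Here each $\zeta_l$ is a function of the state with at most 12 values. Each $F_l$ contains at most four functions, bounded by an absolute constant. A constant term of size at most $n$ can be spread over the $n$ summands.

For a simple function, take as basis the indicators of the values of the $\zeta_l$, divided by $\sqrt n$. This gives $k\le12n$, $B=O(n)$, and a polynomial-time vector oracle.

**Fact 7** *Suppose that dictation is followed by the terminal cost $\min(\theta,2X(b))$, where $0\le\theta\le n$. Then the optimal cost at every stage is simple and independent of $h$. At $s_0$ it is zero.*

*Proof.* Suppose that positions $i,\dots,j$ remain to be checked in round $j$, where $i=j+1$ is allowed. For $j<n$, the optimal cost is

$$2\sum_{l=i}^jX_l(b)+2\sum_{l<i}\sum_{z}\min_vb(y_{j+1}=z,\ y_l\ne v).$$

Indeed, positions $i,\dots,j$ are next checked before any informative observation. Positions below $i$ are next checked after $y_{j+1}$ alone has been seen. These checks cost at least the stated amount, and the minima can be attained together. The agent can then avoid all further cost by repeating the bits it has entered and copying the bits it observes.

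For $j=n$, the optimal cost is

$$2\sum_{l\ge i}X_l(b)+\min\Big(\theta,\ 2\sum_{l<i}X_l(b)\Big).$$

Both expressions are simple, with $\zeta_l=(y_l,y_{j+1})$ and $\zeta_l=y_l$ respectively. Before the first round the cost is zero. ∎

Dictation alone already defeats ordinary particle filtering. With probability at least $1-M2^{-n}$, none of $M$ initial particles is consistent with all the observations. Theorem 5 nevertheless applies to it, with $\eta=0$.

In both constructions, $h$ is used only to set the tag to $h(y)$ in a state that has never failed a check. Let $y^0$ be the initial word of the real run.

**Fact 8** *Let $h$ be uniformly random. There is an event of probability at least $3/4$, conditional on which $h(y^0)$ is a fair coin independent of the agent's actions.*

*Proof.* Draw in advance the words $Y_1,\dots,Y_Q$ used by simulator calls from $s_0$, where $Q=2^{n-2}$. A word changes only when its tag becomes $\bot$, so the simulator evaluates $h$ only at these words. The real observations do not depend on $h$. The agent's actions are therefore determined by $y^0$, the $Y_i$, the values $h(Y_i)$, and independent randomness. The required event is $y^0\notin\{Y_1,\dots,Y_Q\}$. ∎

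### 4.2 The Square Root

Fix $\eta\in(0,1]$ and let $\theta=\sqrt\eta$. The initial tag is $*$. Dictation is followed by three steps:

1. At a *lookup* stage, the tag $*$ is replaced by $h(y)$.
2. At a *decision* stage, the agent either stops at cost $\theta$ or guesses a bit $e$. A guess costs $2\theta$ if $c=1-e$.
3. After a guess, the agent enters all $n$ bits once more. Each mismatch costs 2, but the state is not changed.

Up to the lookup, the states are all pairs with $c\in\{*,\bot\}$. After it, they are all pairs with $c\in\{0,1,\bot\}$.

During step 3, the optimal cost is $2\sum_{l\ge i}X_l$, where $i$ is the next position. At the decision stage it is $\min(\theta,\,2\theta I+2X)$. These functions are simple with $\zeta_l=(y_l,c)$, and at these stages we set $C=C^*$.

At the lookup stage we set $C=\min(\theta,2X)$. The true cost there is $\min(\theta,\,2\theta I'+2X)$, where $I'$ is evaluated after the lookup. By (4), $I'\le X$. The two costs agree if $2X\ge\theta$. Otherwise they differ by at most $2\theta X\le\theta^2$. Thus

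$$C\le C^*\le C+\eta.$$

At earlier stages we define $C$ by dynamic programming from the lookup stage. This preserves both inequalities, and $C$ remains simple by Fact 7.

A basis oracle conditions on the one variable shared by the $\zeta_l$ and optimizes each position separately. Neither this oracle nor $C$ depends on $h$.

An agent that knows $h$ pays nothing. Any agent pays at least $\theta$ if it stops. It pays at least $2\theta$ if it guesses $e\ne h(y^0)$, because either a check has failed or the tag is $h(y^0)$. By Fact 8, its expected cost for a random $h$ is at least $\frac34\theta$. The same therefore holds for some fixed $h$.

**Theorem 9** *For every $n\ge3$ and $\eta\in(0,1]$, there is a family of POMDPs with $|A|=3$, $|Z|=2$, $H=O(n^2)$ and $k,B=O(n)$ that has the following properties. A single value function is $\eta$-accurate for every member. The members share polynomial-time vector and basis oracles. Every agent that makes at most $2^{n-2}$ simulator calls has loss at least $\frac34\sqrt\eta$ on some member.*

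Take $\eta=2^{-\sqrt n}$. It follows that no method whose number of calls is polynomial in the parameters and $1/\eta$ can guarantee a loss that is a polynomial multiple of $\eta^p$, for any $p>1/2$.

This family also shows that Theorem 5 cannot be obtained by tracking expectations of the basis functions. If no check fails, the posterior of the tag at the decision stage is a point mass at $h(y^0)$. By Fact 8, estimating it requires exponentially many calls.

### 4.3 Without a Basis Oracle

Now let the initial tag be $h(y)$, and let the states be only the pairs with $c\in\{h(y),\bot\}$. The agent has no basis oracle.

Dictation is followed by decision stages $r=0,\dots,L$, where $L=4n^2$. These carry fees

$$\theta_r=n(1-1/n)^{r/2}.$$

At decision stage $r$ the agent may stop with a guess $e$. It then pays $\theta_r$, plus 1 if $c=1-e$. For $r<L$ it may instead continue for one round. In that case a hidden index $\iota$ is drawn uniformly from $\{1,\dots,n\}$, and the agent enters bits $v_1,\dots,v_n$ over $n$ stages. Only position $\iota$ is checked, and the index is discarded at the end of the round.

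At decision stage $r$ we set

$$C(b)=\min\big(\theta_r|b|+I(b),\ 2X(b)\big).$$

The fees fall more slowly than the checks remove mismatches. As a result, it is nearly optimal either to stop at once or to continue to the end. The complicated values of the plans in between never show up in the value function.

**Lemma 10** *At every decision stage, $C\le C^*\le C+\theta_L$.*

*Proof.* By homogeneity we may take $|b|=1$. No informative observations remain, so it suffices to consider open-loop plans. Take a plan that continues for $p\ge0$ rounds and then guesses. Put $q=(1-1/n)^{p/2}$, so that its fee is $q\theta_r$.

Each position is checked at least once with probability $1-q^2$. The round of its first check is independent of the starting state. The expected number $F$ of failed checks therefore satisfies $F\ge(1-q^2)X$. The guess is penalized with probability at least $\max(0,I-F)$. So the cost is at least each of

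$$F+q\theta_r+I\qquad\text{and}\qquad 2F+q\theta_r.$$

If $\theta_r\le(1+q)X$, then $F\ge(1-q)\theta_r$, and the first expression is at least $\theta_r+I$. Otherwise $\theta_r>2qX$, and the second is at least $2X$. This proves $C\le C^*$.

For the upper bound, stopping at once costs $\theta_r+I$. Alternatively, enter $y^*$ in all $p=L-r$ remaining rounds and then guess $h(y^*)$. For this plan $F=(1-q^2)X$. Its guess is penalized only if the starting word differs from $y^*$ in a position that is never checked, which has probability at most $q^2X$. Its cost is at most

$$2(1-q^2)X+q^2X+\theta_L\le2X+\theta_L.\qquad∎$$

At all other stages, define $C$ by dynamic programming from the next decision stage. The inequalities of Lemma 10 then hold everywhere, and

$$\theta_L\le ne^{-2n}\le2^{-n}.$$

We next verify that $C$ is simple. This is immediate at decision stages. At $r=0$ we have $2X\le n=\theta_0$, so $C=\min(n,2X)$ and Fact 7 covers dictation.

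Within the round that follows decision stage $r$, suppose that positions $i,\dots,n$ remain to be entered. Let $D_l$ be the event $\{\iota=l,\ y_l\ne v_l\}$. These events are disjoint. Then $C$ is the minimum, over the bits $e$, $v_l$ and $v'_l$, of the two expressions

$$\theta_{r+1}|b|+b(c=1-e)+\sum_{l\ge i}\big[2b(D_l)-b(D_l,\ c=1-e)\big]$$

and

$$2\sum_{l<i}b(y_l\ne v'_l)+2\sum_{l\ge i}\big[b(D_l)+b(\iota\ne l,\ y_l\ne v'_l)+b(\iota=l)\mathbf 1\{v_l\ne v'_l\}\big].$$

This function is simple, with $\zeta_l=(y_l,c,\mathbf 1\{\iota=l\})$. None of the formulas for $C$ involves $h$.

Finally, the optimal cost from $s_0$ is at most $\theta_L\le\frac18$. Every agent must eventually guess, and a guess other than $h(y^0)$ means that it pays at least 1. By Fact 8, its expected cost is at least $\frac38$ for some $h$.

**Theorem 11** *For every $n\ge3$, there is a family of POMDPs with $|A|=3$, $|Z|=2$, $H=O(n^3)$ and $k,B=O(n)$ that has the following properties. A single value function, with a polynomial-time vector oracle, is $2^{-n}$-accurate for every member. Every agent that has no basis oracle and makes at most $2^{n-2}$ simulator calls has loss at least $\frac14$ on some member.*

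Compare this with Corollary 6. A simulator and a vector oracle suffice when each vector approximates a backup. They do not suffice when only the upper surface of the vectors is accurate, even to exponential precision.

## 5 Concluding Remarks

A factored value function that is accurate at all beliefs can be implemented in polynomial time without belief monitoring, provided that we can optimize over its vectors and its basis functions. The price is that an error of $\eta$ in value becomes a loss of order $\sqrt\eta$, up to polynomial factors. In the simulator model, neither this price nor the basis oracle can be removed in general.

Our results do not say how to compute an accurate value function, and they give no new upper bound for the particle filter of [19]. Learning the value function from simulated states, as studied for tabular and low-rank models in [12], is a separate problem.

Several questions remain. Our bounds agree in the exponent of $\eta$ but not in their polynomial factors, and the best dependence on $k$ and $H$ is open. Some dependence on $|Z|$ is necessary. If the word is shown in a single observation and the agent must then guess its tag, the exact value function has at most two vectors per stage, yet the argument of Fact 8 requires $\Omega(|Z|)$ calls. Large observation spaces will therefore need further structure. It would also be useful to extend Theorem 5 to value functions that can only be evaluated, such as neural networks on belief features.
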